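# A Short Proof of Exact Thresholding in the Continuous Max-Flow Approach to Ordered Multi-labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits image labeling over a bounded continuous domain, with finitely many ordered labels, an integrable data term and a total variation regularizer of positive constant weight. Bae, Yuan, Tai and Boykov showed that thresholding all layers of a minimizer of the convex relaxation, at any common level $t\in(0,1]$, gives a global optimum of the non-convex problem, whose energy is the max-flow value. We give a short proof that starts from the dual definition of total variation. Exactness follows from one integration by parts against a pointwise convex combination of two flow fields. It needs no coarea formula, no exceptional set of thresholds and no induction over the layers. One separating hyperplane then identifies the optimal energy with the max-flow value, even when no smooth maximal flow exists.

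## 1 Introduction

Segmentation and stereo reconstruction both ask for one of finitely many labels at each point of an image. When the labels are ordered and the interaction penalty is convex, Ishikawa [1] solved the spatially discrete problem by a minimum cut in a layered graph.

Over a continuous domain, max-flow and min-cut problems go back to Strang [2]. Chan et al. [3] solved two-label problems by convex relaxation and thresholding, and Pock et al. [4] carried this approach over to Ishikawa's construction. Bae et al. [5] introduced the corresponding max-flow model for finitely many labels. Their main result, Proposition 1 of [5], says that every threshold of a relaxed minimizer is an optimal cut, with energy equal to the maximal flow. Their proof follows a maximal flow through the layers by induction. In each layer it invokes Proposition 4 of [6] to show that the flow saturates the boundary of a level set.

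The simplest earlier argument we know is by averaging, as in [2, 3]; see also [7, Sect. 2]. The coarea and layer-cake formulas express the relaxed energy as the mean of the energies of the thresholds, so almost every threshold is optimal. A limit then reaches the remaining thresholds, as in the proof of [8, Proposition 2.1]. This argument is brief once the coarea formula for functions of bounded variation [9, Theorem 3.40] is granted, but that formula carries the analytic work. Its usual proof treats smooth functions first, approximates a general function with convergence of the total variation, and passes to the limit in almost every level set.

Closest to our argument is the proof by Bombieri et al. [10] that level sets of a function of least gradient minimize area. They split the function into two truncations, observe that both remain minimizers, and steepen a truncation into a step. The additivity of total variation that they need comes again from the coarea formula.

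### Motivations and Contributions

Our aim is to remove the coarea formula without putting another theorem in its place. We keep the split-and-steepen idea of [10], but split by *smooth* nondecreasing functions $f$ and $g$ with $f(s)+g(s)=s$. Then $f'$ and $g'$ are the weights of a convex combination, and a convex combination of two flow fields respects their capacity. This gives the required inequality in one displayed line (Lemma 1).

Proposition 1 of [5] follows for every minimizer and every $t\in(0,1]$, using only mollification, integration by parts and dominated convergence. No property of functions of bounded variation is used beyond their definition. Proposition 2 adds existence of a minimizer and equality with the max-flow value when the latter is not attained. Section 3.5 covers tangential boundary flows on Lipschitz domains, and variable weights bounded away from zero.

The inequality in Lemma 1 is a known consequence of the coarea formula, and moving a mollifier onto a test field is a standard device [9]. The proof of Proposition 2 is the standard perturbation argument of convex duality [11, Chap. III]. Our contribution is the direct proof of the lemma by mixing flow fields, and the resulting elementary proof of the theorem.

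## 2 Preliminaries: The Models of Bae et al.

Let $\Omega\subset\mathbb R^N$ be bounded and open, let $\ell_1<\dots<\ell_n$ be the labels, with $n\ge2$, and let $\alpha>0$. Write $\rho_i(x)=\rho(\ell_i,x)$ for the cost of label $\ell_i$ at $x$. We assume $\rho_i\in L^1(\Omega)$, which includes the bounded costs of [5]. All integrals are over $\Omega$.

For $i=1,\dots,n-1$, put $C_i=\alpha(\ell_{i+1}-\ell_i)$ and

$$
Q_i=\{q\in C_c^\infty(\Omega)^N:\ |q|\le C_i\},\qquad 
J_i(v)=\sup_{q\in Q_i}\int v\operatorname{div}q\,dx . \tag{1}
$$

By the definition of total variation, $J_i(v)=C_i\int|\nabla v|$. In [5] the fields have zero normal component on $\partial\Omega$ instead of compact support. Section 3.5 checks that the results are the same under that convention.

### 2.1 Dual Model: Continuous Min-Cut

For $\lambda=(\lambda_1,\dots,\lambda_{n-1})\in L^\infty(\Omega)^{n-1}$ we always set $\lambda_0=1$ and $\lambda_n=0$. Call $\lambda$ *ordered* if $\lambda_0\ge\lambda_1\ge\dots\ge\lambda_n$ a.e. For ordered $\lambda$ define

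$$
E^D(\lambda)=\sum_{i=1}^n\int(\lambda_{i-1}-\lambda_i)\rho_i\,dx+\sum_{i=1}^{n-1}J_i(\lambda_i), \tag{2}
$$

and let $E^D(\lambda)=+\infty$ otherwise.

The *relaxed problem* is to minimize $E^D$. The *non-convex labeling problem* is to minimize it over those $\lambda$ whose components take values in $\{0,1\}$ and have finite total variation. These are problems (24) and (15) of [5]. An ordered binary $\lambda$ represents the labeling $u=\sum_{i=1}^n(\lambda_{i-1}-\lambda_i)\ell_i$.

### 2.2 Primal Model: Continuous Max-Flow

Call $(p,q)$ *admissible* if $p_i\in L^1(\Omega)$ and $p_i\le\rho_i$ for $1\le i\le n$, and $q_i\in Q_i$ for $1\le i\le n-1$. Call it a *flow* if, in addition, the residuals

$$
R_i(p,q)=\operatorname{div}q_i-p_i+p_{i+1},\qquad i=1,\dots,n-1,
$$

all vanish. The max-flow value is

$$
m=\sup\{E^P(p):\ (p,q)\text{ is a flow}\},\qquad E^P(p)=\int p_1\,dx. \tag{3}
$$

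Taking $q=0$ and every $p_i=\min_j\rho_j$ gives a flow. Hence $m$ is finite, with

$$
b:=\int\min_j\rho_j\,dx\ \le\ m\ \le\ \int\rho_1\,dx .
$$

### 2.3 Primal-Dual Model

The two models are linked by the Lagrangian

$$
\begin{aligned}
E(p,q;\lambda)&=\int p_1\,dx+\sum_{i=1}^{n-1}\int\lambda_iR_i(p,q)\,dx\\
&=\sum_{i=1}^n\int(\lambda_{i-1}-\lambda_i)p_i\,dx+\sum_{i=1}^{n-1}\int\lambda_i\operatorname{div}q_i\,dx .
\end{aligned}\tag{4}
$$

For every $\lambda$ we have

$$
E^D(\lambda)=\sup_{(p,q)\text{ admissible}}E(p,q;\lambda)\ \ge\ m. \tag{5}
$$

Indeed, if $\lambda$ is ordered, the best choice in the second line of (4) is $p_i=\rho_i$, and the suprema over the $q_i$ are given by (1). If $\lambda_{i-1}<\lambda_i$ on a set of positive measure, lowering $p_i$ on that set sends $E$ to $+\infty$. The inequality holds because $E(p,q;\lambda)=E^P(p)$ for every flow.

An *optimal primal-dual solution* is a saddle point of $E$. This is a triple $(p^*,q^*;\lambda^*)$, with $(p^*,q^*)$ admissible, such that

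$$
E(p,q;\lambda^*)\le E(p^*,q^*;\lambda^*)\le E(p^*,q^*;\lambda) \tag{6}
$$

for all admissible $(p,q)$ and all $\lambda$.

## 3 Exact Multi-labeling by Mixing Flow Fields

### 3.1 Splitting the Total Variation

**Lemma 1.** *Let $f,g\in C^\infty(\mathbb R)$ be nondecreasing, with $f(s)+g(s)=s$ for all $s$. Then for every $v\in L^\infty(\Omega)$ and every $i$,*

$$
J_i(f(v))+J_i(g(v))\le J_i(v).
$$

*Proof.* Fix $q,r\in Q_i$, and extend $v,q,r$ by zero outside $\Omega$. Let $\eta_\varepsilon$ be an even, nonnegative mollifier supported in the ball of radius $\varepsilon$, and put

$$
v_\varepsilon=\eta_\varepsilon*v,\qquad z=f'(v_\varepsilon)\,q+g'(v_\varepsilon)\,r .
$$

At each point $z$ is a convex combination of $q$ and $r$. So $|z|\le C_i$, and $z$ is supported in the fixed compact set $\operatorname{supp}q\cup\operatorname{supp}r$. Hence $\eta_\varepsilon*z\in Q_i$ for small $\varepsilon$, and

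$$
\int\big(f(v_\varepsilon)\operatorname{div}q+g(v_\varepsilon)\operatorname{div}r\big)\,dx
=-\int\nabla v_\varepsilon\cdot z\,dx
=\int v\operatorname{div}(\eta_\varepsilon*z)\,dx\le J_i(v). \tag{7}
$$

The functions $v_\varepsilon$ are uniformly bounded and converge to $v$ a.e. Let $\varepsilon\to0$ on the left, then take the suprema over $q$ and $r$. ∎

### 3.2 Global Optimums at Every Threshold

We now prove the main result of [5]. For a function $f$ on $\mathbb R$, write $f(\lambda)=(f(\lambda_1),\dots,f(\lambda_{n-1}))$.

**Proposition 1.** *In the setting of Sect. 2, let $\lambda^*$ be any minimizer of $E^D$, let $t\in(0,1]$, and let $\lambda_i^t$ be the characteristic function of $\{x:\lambda_i^*(x)\ge t\}$. Then $\lambda^t$ is a global minimizer of the non-convex labeling problem, and $E^D(\lambda^t)=E^D(\lambda^*)$.*

*Moreover, if $(p^*,q^*;\lambda^*)$ is any optimal primal-dual solution, then $\lambda^*$ minimizes $E^D$ and*

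$$
E^D(\lambda^t)=\int p_1^*\,dx=E^P(p^*)=m .
$$

*Proof.* For an integer $k\ge1$, choose a smooth nondecreasing $f_k$ equal to $0$ on $(-\infty,t-t/k]$ and to $1$ on $[t,\infty)$. Choose $\theta\in(0,1)$, depending on $k$, with $\theta f_k'\le1$. Define $g_k$ by

$$
s=\theta f_k(s)+(1-\theta)g_k(s).
$$

Both $f_k$ and $g_k$ are nondecreasing and fix $0$ and $1$, so $f_k(\lambda^*)$ and $g_k(\lambda^*)$ are ordered. The data term in (2) is affine in $\lambda$, and each $J_i$ is positively homogeneous. Lemma 1, applied to $\theta f_k$ and $(1-\theta)g_k$, therefore gives

$$
\theta\,E^D(f_k(\lambda^*))+(1-\theta)\,E^D(g_k(\lambda^*))\le E^D(\lambda^*).
$$

Since $E^D(g_k(\lambda^*))\ge E^D(\lambda^*)$ and the minimum is finite, it follows that $E^D(f_k(\lambda^*))\le E^D(\lambda^*)$. By (5), every admissible $(p,q)$ satisfies

$$
E(p,q;f_k(\lambda^*))\le E^D(\lambda^*).
$$

As $k\to\infty$, $f_k(\lambda^*)\to\lambda^t$ pointwise and boundedly. Pass to the limit and take the supremum over $(p,q)$ to get $E^D(\lambda^t)\le E^D(\lambda^*)$.

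Thus $\lambda^t$ minimizes the relaxed problem. It is binary, and its components have finite total variation because its energy is finite. So it also minimizes the non-convex problem.

Finally, suppose that (6) holds. Its right inequality says that an affine function of $\lambda$ has a minimum, which forces $R(p^*,q^*)=0$. Its left inequality and (5) then give

$$
m\le E^D(\lambda^*)=E(p^*,q^*;\lambda^*)=E^P(p^*)\le m .
$$

By (5), $\lambda^*$ is a minimizer, and the first part applies. ∎

### 3.3 The Max-Flow Value Without a Maximal Flow

Bae et al. note that the supremum in (3) need not be attained by smooth fields, and in that case interpret $(p^*,q^*)$ as a maximizing sequence. The next proposition covers this reading of their theorem.

We use the Hahn–Banach theorem in the following form. If $K$ is a convex subset of a real normed space, with nonempty interior, and $y$ is not an interior point of $K$, then some continuous linear functional $L$ satisfies $L\le L(y)$ on $K$, strictly on the interior. This is [12, Lemma 1.3] applied to the interior of $K$, which is dense in $K$.

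**Proposition 2.** *In the setting of Sect. 2, $E^D$ has a minimizer and $\min E^D=m$. Consequently, for every minimizer $\lambda^*$, every $t\in(0,1]$ and every maximizing sequence of flows $(p^k,q^k)$,*

$$
E^D(\lambda^t)=m=\lim_{k\to\infty}\int p_1^k\,dx .
$$

*Proof.* Consider the convex set

$$
K=\{(R(p,q),s):\ (p,q)\text{ admissible},\ s\le E^P(p)\}\subset L^1(\Omega)^{n-1}\times\mathbb R .
$$

Every $r\in L^1(\Omega)^{n-1}$ is the residual of the admissible pair

$$
q=0,\qquad p_i=\min_j\rho_j-\sum_{j=1}^{n-1}|r_j|+\sum_{j<i}r_j ,
$$

for which $E^P(p)=b-\sum_j\|r_j\|_{L^1}$. Hence $(0,b-1)$ is an interior point of $K$. The point $(0,m)$ is not, since $(0,s)\notin K$ for $s>m$.

Separate $y=(0,m)$ from $K$. As the dual of $L^1$ is $L^\infty$, the functional has the form

$$
L(r,s)=\sum_{i=1}^{n-1}\int\lambda_ir_i\,dx+as,\qquad \lambda_i\in L^\infty(\Omega),\ a\in\mathbb R .
$$

Strictness at $(0,b-1)$ gives $a(b-1)<am$. So $a>0$, and we may scale to $a=1$. Evaluating $L$ at $(R(p,q),E^P(p))$ now gives $E(p,q;\lambda)\le m$ for every admissible $(p,q)$. By (5), $\lambda$ is a minimizer and $E^D(\lambda)=m$. The last assertion follows from Proposition 1. ∎

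### 3.4 Saturated Edges

Saturation of the cut drives the induction in [5]. Here it is a consequence of the theorem. For an optimal primal-dual solution and any $t\in(0,1]$, Proposition 1 gives $E^D(\lambda^t)=E(p^*,q^*;\lambda^t)$, that is,

$$
\sum_{i=1}^n\int(\lambda^t_{i-1}-\lambda^t_i)(\rho_i-p_i^*)\,dx
+\sum_{i=1}^{n-1}\Big(J_i(\lambda_i^t)-\int\lambda_i^t\operatorname{div}q_i^*\,dx\Big)=0 .
$$

Each term is nonnegative, so each vanishes. Thus $p_i^*=\rho_i$ a.e. on the region labeled $\ell_i$, and the flux of $q_i^*$ out of $\{\lambda_i^*\ge t\}$ is $C_i$ times the perimeter of that set in $\Omega$.

### 3.5 Extension to Variable Capacities and Tangential Boundary Flows

**Variable capacities.** Both propositions remain true when the $C_i$ in (1) are functions with $C_i(x)\ge c>0$. Formula (1) is then the dual definition of $\int C_i(x)|\nabla v|$, and finite energy still implies finite total variation.

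Constancy of $C_i$ was used only to show that $\eta_\varepsilon*z\in Q_i$. If $\kappa$ is a Lipschitz constant for both $q$ and $r$, then

$$
|(\eta_\varepsilon*z)(x)|\le\max\{|q(x)|,|r(x)|\}+\kappa\varepsilon\le(1+\kappa\varepsilon/c)\,C_i(x).
$$

So the bound in (7) acquires the factor $1+\kappa\varepsilon/c$, which tends to $1$.

**Tangential boundary flows.** Let $\Omega$ be a Lipschitz domain with normal $\nu$. Following [5], enlarge $Q_i$ to all fields $q$, smooth up to the boundary, with $|q|\le C_i$ and $q\cdot\nu=0$ a.e. on $\partial\Omega$. It is standard that this does not change $J_i$; we include a proof for completeness.

Cover $\partial\Omega$ by finitely many cylinders $U_j$ in which $\Omega=\{d_j>0\}$, where $d_j=x_N-\gamma_j(x')$ in suitable coordinates and $\gamma_j$ is Lipschitz. Take a partition of unity on $\overline\Omega$ consisting of $\varphi_0\in C_c^\infty(\Omega)$ and $\varphi_j\in C_c^\infty(U_j)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The functions

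$$
\chi_k=\varphi_0+\sum_{j\ge1}\varphi_j\,\psi(kd_j)
$$

are Lipschitz, have compact support in $\Omega$ and take values in $[0,1]$. They equal $1$ on any given compact subset of $\Omega$ for large $k$. Mollifying $\chi_k$ shows that

$$
\int v\operatorname{div}(\chi_kq)\,dx\le J_i(v)\qquad\text{for } v\in L^\infty(\Omega).
$$

For a.e. $x$, the vector $\nabla d_j(x)$ is normal to $\partial\Omega$ at $(x',\gamma_j(x'))$. Since $q$ is Lipschitz and tangential, $|q\cdot\nabla d_j|\le\mathrm{const}\cdot d_j$. Also, $\psi'(kd_j)$ vanishes where $d_j>2/k$. Hence $\operatorname{div}(\chi_kq)$ is bounded uniformly in $k$, and it converges a.e. to $\operatorname{div}q$. Dominated convergence gives $\int v\operatorname{div}q\,dx\le J_i(v)$, as required.

It follows that $E^D$, formula (5) and Proposition 1 are unchanged. The new max-flow value is at least $m$, because there are more flows, and at most $\min E^D=m$, by (5). So Proposition 2 is unchanged as well.

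## 4 Conclusions

We have reproved the exactness theorem of Bae et al. for finitely many ordered labels, at every common threshold $t\in(0,1]$, directly from the definition of total variation. Because flow fields can be mixed pointwise, every smoothed threshold of a relaxed minimizer is again a minimizer, and the sharp threshold follows in the limit. A single separation argument supplies existence of a minimizer and its equality with the max-flow value.

## References

1. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Trans. Pattern Anal. Mach. Intell. **25**, 1333–1336 (2003)
2. Strang, G.: Maximal flow through a domain. Math. Program. **26**, 123–143 (1983)
3. Chan, T.F., Esedoḡlu, S., Nikolova, M.: Algorithms for finding global minimizers of image segmentation and denoising models. SIAM J. Appl. Math. **66**, 1632–1648 (2006)
4. Pock, T., Schoenemann, T., Graber, G., Bischof, H., Cremers, D.: A convex formulation of continuous multi-label problems. In: ECCV 2008, Part III. LNCS, vol. 5304, pp. 792–805. Springer (2008)
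5. Bae, E., Yuan, J., Tai, X.-C., Boykov, Y.: A fast continuous max-flow approach to non-convex multi-labeling problems. In: Efficient Algorithms for Global Optimization Methods in Computer Vision. LNCS, vol. 8293, pp. 134–154. Springer (2014)
6. Bae, E., Yuan, J., Tai, X.-C.: Global minimization for continuous multiphase partitioning problems using a dual approach. Int. J. Comput. Vis. **92**, 112–129 (2011)
7. Lellmann, J., Lenzen, F., Schnörr, C.: Optimality bounds for a variational relaxation of the image partitioning problem. arXiv:1112.0974 (2011)
8. Berkels, B., Effland, A., Rumpf, M.: A posteriori error control for the binary Mumford–Shah model. arXiv:1505.05284 (2015)
9. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
10. Bombieri, E., De Giorgi, E., Giusti, E.: Minimal cones and the Bernstein problem. Invent. Math. **7**, 243–268 (1969)
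11. Ekeland, I., Temam, R.: Convex Analysis and Variational Problems. North-Holland (1976)
12. Brezis, H.: Functional Analysis, Sobolev Spaces and Partial Differential Equations. Springer (2011)
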